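# Overconfidence Condition and Sign Reversal for the Min-Sum Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling and offset corrections of the min-sum (MS) decoder rest on the belief that its messages overstate their reliability. We ask for which channels and which codes this belief is correct. Let $\Lambda(x)$ be the true log-likelihood ratio of a bit, given that its MS message equals $x$.

For a binary memoryless symmetric channel with $L$-density $\mathsf a_{ch}$, we show that $\Lambda(x)\le x$, $x>0$, holds on all trees if and only if $e^{-x/2}\mathsf a_{ch}(x)$ is unimodal, either on the line or on each parity class of a lattice. In that case $|\Lambda(x)|\le|x|$ for every LDPC ensemble at every iteration of density evolution. The Gaussian and binary symmetric channels satisfy the condition. On such channels this proves one half of an inequality observed by Bhattad, Rathi and Urbanke. The other half, $\Lambda(x)\ge0$ for $x>0$, fails for some irregular ensembles on the Gaussian channel at high signal-to-noise ratio.

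We then consider the exact max-log output of codes with cycles. On the Gaussian channel it can understate its reliability by an arbitrarily large factor. On the binary symmetric channel with crossover probability at most $1/5$, a connected code is overconfident for all independent tree inputs if and only if it is series-parallel.

## I. Introduction

On a tree, a belief propagation (BP) message of value $x$ means that the odds of the bit are $e^x$ to one. This is the content of the symmetry condition $\mathsf a(x)=e^x\mathsf a(-x)$ [3]. The min-sum (MS) decoder [2] has no such identity. An MS message of value $x$ with density $\mathsf a$ carries the log-likelihood ratio (LLR)
$$\Lambda(x)=\ln\frac{\mathsf a(x)}{\mathsf a(-x)},$$
which in general differs from $x$.

It is commonly held that the error is on the side of overconfidence. In [4], scaling is motivated by the fact that an MS check node outputs a magnitude at least as large as a BP check node with the same inputs. This comparison does not survive a variable node: if two messages disagree, overstating the weaker one can make their sum too small. Corrections of MS and related soft outputs are derived in [5]–[8] from Gaussian models or from the densities of particular systems. In quantum error correction the analogous output is called the complementary gap, and its calibration is studied numerically [9].

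The closest earlier work is [1]. There it is observed empirically that MS densities satisfy
$$e^{-x}\mathsf a(x)\le \mathsf a(-x)\le \mathsf a(x),\qquad x>0, \tag{1}$$
that is, $0\le\Lambda(x)\le x$. Check nodes are shown to preserve (1), and variable nodes are left open. We know of no later proof of either half of (1) along density evolution, even for the Gaussian channel.

On which channels is MS overconfident? We give a necessary and sufficient condition for the left inequality in (1) to hold on all trees. The inequality itself is not preserved by variable nodes, so we find a smaller class of densities which is preserved by both node operations. The Gaussian channel and the binary symmetric channel (BSC) belong to such a class. The Laplace and Cauchy channels do not, and there the inequality fails after one iteration for regular ensembles of large check degree.

Can the sign of a message always be trusted? The right inequality in (1) says so, but we give standard irregular ensembles which violate it on the Gaussian channel. On trees over this channel, $\Lambda(x)$ can come arbitrarily close to $-x$.

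Is overconfidence a general consequence of replacing sums by maxima? We show that it is not, by studying the exact max-log output of codes with cycles.

Our variable node argument is a one-sided version of Wintner's theorem on convolutions of symmetric unimodal laws [10] and of its discrete counterpart, the symmetric chain decomposition [11]. For even laws, preservation of unimodality under a related spin glass recursion is used in [12].

Section II fixes notation. Section III characterizes the channels, Section IV treats sign reversal, and Section V treats codes with cycles. Section VI lists open questions. Two auxiliary lemmas are proved in the Appendix.

## II. Definitions and Preliminaries

Transmission takes place over a binary memoryless symmetric (BMS) channel, and the all-zero codeword is sent. A *density* is a probability measure on $(-\infty,+\infty]$. For a density $\mathsf a$ we define its reflection and its tilt, both measures on $\mathbb R$, by
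$$\mathsf a^-(E)=\mathsf a(-E),\qquad \widetilde{\mathsf a}(dx)=e^{-x/2}\mathsf a(dx).$$
A density is *symmetric* if its tilt is even. The channel $L$-density $\mathsf a_{ch}$ is symmetric. For the binary-input Gaussian (biAWGN) channel it is $N(m,2m)$, where $m=2/\sigma^2$.

Variable nodes add their inputs. Check nodes combine them by
$$x\boxtimes y=\operatorname{sgn}(x)\operatorname{sgn}(y)\min(|x|,|y|).$$
We will use the bound $x\boxtimes y\ge\min(x,y)$. The corresponding operations on densities are $\circledast$ and $\boxtimes$.

The *tree densities* form the smallest set which contains $\mathsf a_{ch}$ and is closed under both operations. They are the laws of MS messages on finite trees, with punctured variable nodes allowed. We call these messages *tree messages*. For a degree distribution pair $(\lambda,\rho)$, density evolution is
$$\mathsf a_0=\mathsf a_{ch},\qquad \mathsf a_t=\mathsf a_{ch}\circledast\lambda(\rho(\mathsf a_{t-1})).$$
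Each $\mathsf a_t$ is a finite mixture of tree densities.

If the bit is one rather than zero, the law of its message is reflected. Hence $\Lambda=\ln(d\mathsf a/d\mathsf a^-)$ is the true LLR given the message. We call $\mathsf a$ *overconfident* if
$$\mathsf a(dx)\le e^x\mathsf a^-(dx)\quad\text{on }(0,\infty), \tag{2}$$
with equality allowed. Equivalently, $\widetilde{\mathsf a}(E)\le\widetilde{\mathsf a}(-E)$ for Borel sets $E\subset(0,\infty)$. The two-sided bound $|\Lambda(x)|\le|x|$ means
$$e^{-x}\mathsf a^-(dx)\le\mathsf a(dx)\le e^x\mathsf a^-(dx)\quad\text{on }(0,\infty). \tag{3}$$

A measure $\mu$ on $\mathbb R$ is *$0$-decreasing* if its restriction to $(0,\infty)$ has a nonincreasing Lebesgue density. For $h>0$, it is *$h$-decreasing* if it is carried by $h\mathbb Z$ and
$$\mu\{x+2h\}\le\mu\{x\},\qquad x=0,h,2h,\dots$$
We call the channel *tilt-unimodal* if the even measure $\widetilde{\mathsf a}_{ch}$ is $h$-decreasing for some $h\ge0$.

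For the biAWGN channel, $\widetilde{\mathsf a}_{ch}=e^{-m/4}N(0,2m)$. So this channel is tilt-unimodal with $h=0$, and so is every Gaussian fading channel whose state is known to the receiver. The BSC($p$), $0<p<1/2$, with or without erasures, is tilt-unimodal with $h=\ln\frac{1-p}p$.

The Laplace channel is not tilt-unimodal, since its $L$-density has both a continuous part and nonzero atoms. Neither is the Cauchy channel, whose $L$-density is unbounded near the largest LLR.

## III. Overconfidence Condition

### A. An Invariant Class of Densities

Fix $h\ge0$. Let $\mathcal M_h$ be the set of densities $\mathsf a$ which satisfy (3) and for which both $e^{-x/2}\mathsf a(dx)$ and $e^{-x/2}\mathsf a^-(dx)$ are $h$-decreasing. This set is convex. We first show that variable nodes preserve it.

**Lemma 1.** If $\mathsf a,\mathsf b\in\mathcal M_h$, then $\mathsf a\circledast\mathsf b\in\mathcal M_h$.

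*Proof.* Let $\mathcal K_h$ be the cone of $h$-decreasing measures $\mu$, finite on every half-line $[-T,\infty)$, which satisfy $\mu(E)\le\mu(-E)$ for $E\subset(0,\infty)$. Then $\mathsf a\in\mathcal M_h$ if and only if the tilts of $\mathsf a$ and of $\mathsf a^-$ both lie in $\mathcal K_h$.

Restriction to $\mathbb R$, reflection and tilting all commute with convolution, and tilts automatically satisfy the finiteness condition. So it suffices to check the remaining conditions for $\mu_1*\mu_2$, where $\mu_1,\mu_2\in\mathcal K_h$.

Define *chains* $\omega_r$ as follows. Let $\omega_0=\delta_0$. If $h=0$ and $r>0$, let $\omega_r$ be Lebesgue measure on $[-r,r]$. If $h>0$ and $r\in\{h,2h,\dots\}$, let $\omega_r$ be counting measure on $\{-r,-r+2h,\dots,r\}$.

Let $\nu_i$ be the even measure which agrees with $\mu_i$ on $[0,\infty)$. It is finite and $h$-decreasing, so its layer-cake decomposition expresses it as a nonnegative mixture of chains. The difference $\mu_i-\nu_i$ is a nonnegative measure on $(-\infty,0)$. Therefore $\mu_1*\mu_2$ is a nonnegative mixture of measures of three types, where $s,s'>0$ and all points lie in $h\mathbb Z$ if $h>0$.

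1. $\omega_r*\omega_{r'}$. For $h=0$ this is a centered trapezoid or a chain. For $h>0$ it is $\omega_{|r-r'|}+\omega_{|r-r'|+2h}+\dots+\omega_{r+r'}$. In both cases it is even and $h$-decreasing.
2. $\omega_r*\delta_{-s}$. This is a chain shifted to the left. If its support contains $x>0$, then it contains the support of $\omega_x$. Hence it lies in $\mathcal K_h$.
3. $\delta_{-s-s'}$, which lies in $\mathcal K_h$ trivially.

Being $h$-decreasing and satisfying $\mu(E)\le\mu(-E)$ are both preserved by nonnegative mixtures. ∎

For check nodes we extend the computation of [1, Lemma 2].

**Lemma 2.** If $\mathsf a,\mathsf b\in\mathcal M_h$, then $\mathsf c=\mathsf a\boxtimes\mathsf b\in\mathcal M_h$.

*Proof.* Let $A\sim\mathsf a$ and $B\sim\mathsf b$. For $x>0$ put
$$A_\pm(x)=P(\pm A>x)+\tfrac12P(\pm A=x),$$
and define $B_\pm$ likewise. These four functions are nonnegative and nonincreasing. On $(0,\infty)$,
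$$
\begin{aligned}
\mathsf c&=B_+\,\mathsf a+B_-\,\mathsf a^-+A_+\,\mathsf b+A_-\,\mathsf b^-,\\
\mathsf c^-&=B_+\,\mathsf a^-+B_-\,\mathsf a+A_+\,\mathsf b^-+A_-\,\mathsf b .
\end{aligned}
$$
Corresponding terms of the two lines are within a factor $e^x$ of each other, which gives (3). After multiplication by $e^{-x/2}$, each term has the required monotonicity on $(0,\infty)$.

For $h>0$ it remains to compare $\pm2h$ with $0$. We have $\mathsf a\{\pm2h\}\le e^h\mathsf a\{0\}$, and the same for $\mathsf b$. Thus
$$\mathsf c\{\pm2h\}\le e^h\big(\mathsf a\{0\}P(B\ne0)+\mathsf b\{0\}P(A\ne0)\big)\le e^h\mathsf c\{0\}.\qquad∎$$

### B. Characterization of the Channels

**Theorem 1.** For a BMS channel the following are equivalent.

- (i) The channel is tilt-unimodal.
- (ii) Every tree density satisfies $|\Lambda(x)|\le|x|$.
- (iii) Every tree density is overconfident.

If they hold, then $\mathsf a_t$ satisfies (3) for every pair $(\lambda,\rho)$ and every $t$.

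Suppose instead that they fail and that $0$ is an accumulation point of the support of $\mathsf a_{ch}$. Then for every $d_v\ge2$ and all sufficiently large $d_c$, the density $\mathsf a_1$ of the $(d_v,d_c)$-regular ensemble is not overconfident.

*Proof.* Assume (i). By symmetry, $\mathsf a_{ch}$ satisfies (3), and the tilt of $\mathsf a_{ch}^-$ is $e^{-x}\widetilde{\mathsf a}_{ch}$, which is $h$-decreasing. So $\mathsf a_{ch}\in\mathcal M_h$. By Lemmas 1 and 2, all tree densities and their mixtures lie in $\mathcal M_h$. This gives (ii) and the claim about $\mathsf a_t$. Clearly (ii) implies (iii).

Assume (iii). Let $\varphi$ be smooth and odd, nonnegative on $(0,\infty)$, with compact support in $\mathbb R\setminus\{0\}$. Put
$$\psi(u)=\int\varphi(x+u)\,\widetilde{\mathsf a}_{ch}(dx). \tag{4}$$
This function is smooth, bounded and odd.

Let $S$ be the support of $\widetilde{\mathsf a}_{ch}$. If $S\subset\{0\}$, then (i) holds. Otherwise let $u_n$ be the infimum of the positive part of the support of the symmetric density $\mathsf a_{ch}^{\circledast n}$. Lemma 3 in the Appendix, applied to this density with $d=1$, gives
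$$\psi(u_n)\ge0\ \text{ if }u_n>0,\qquad \psi'(0)\ge0\ \text{ if }u_n=0 .$$
Since $S=-S$, the finite sums of elements of $S$ form a group. It is either $h\mathbb Z$ for some $h>0$, or dense in $\mathbb R$.

In the first case $u_n=h$ for some $n$, so
$$0\le\psi(h)=\sum_{x\in h\mathbb Z,\ x>0}\varphi(x)\big(\widetilde{\mathsf a}_{ch}\{x-h\}-\widetilde{\mathsf a}_{ch}\{x+h\}\big).$$
As $\varphi$ is arbitrary, $\widetilde{\mathsf a}_{ch}$ is $h$-decreasing.

In the second case $\inf_nu_n=0$. Since $\psi(0)=0$, we obtain
$$0\le\psi'(0)=2\int_{(0,\infty)}\varphi'(x)\,\widetilde{\mathsf a}_{ch}(dx) \tag{5}$$
for every $\varphi$. So the distributional derivative of $\widetilde{\mathsf a}_{ch}$ on $(0,\infty)$ is nonpositive, and $\widetilde{\mathsf a}_{ch}$ is $0$-decreasing.

For the last claim we have $u_1=0$. If $\mathsf a_1$ were overconfident for infinitely many $d_c$, then Lemma 3 with $\mathsf b=\mathsf a_{ch}$ and $d=d_v-1$ would give (5), and hence (i). ∎

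The theorem answers the variable node question of [1], in its literal form, negatively. On the Laplace channel both $\mathsf a_{ch}$ and $\mathsf a_{ch}^{\boxtimes k}$ satisfy (1), but for large $k$ their convolution does not.

On a tilt-unimodal channel the theorem has an operational meaning. Let $X\sim\mathsf a_t$, and let $q=1/(1+e^{|X|})$ be the error probability that $X$ claims for itself. By (3), the true error probability given $|X|$ lies in $[q,1-q]$. Hence
$$P_e(\mathsf a_t)\ge \mathbb E[q],\qquad I(\text{bit};X)\le1-\mathbb E[h_2(q)],$$
where $h_2$ is the binary entropy function. So error rates and EXIT curves estimated from MS magnitudes, as if these were true LLRs, are never pessimistic.

## IV. Sign Reversal on the Gaussian Channel

An integrated form of the right inequality in (1) holds on every BMS channel: each tree message satisfies $P(X>x)\ge P(X<-x)$ for $x\ge0$. Indeed, this says that $X$ stochastically dominates $-X$, which is preserved by independent sums. At a check node the differences $P(X>x)-P(X<-x)$ multiply.

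The pointwise form is false. By Lemma 4 in the Appendix, a sum of many nearly useless check outputs has a large magnitude and an almost uniform sign. At a check node, such a message randomizes the sign of another input without changing its magnitude. We first use this to show that the lower bound in (3) is sharp.

**Theorem 2.** On every biAWGN channel there is a sequence of tree densities for which $\Lambda(x)\to-x$ uniformly on bounded sets.

*Proof.* Let $M,M'$ be positive integer multiples of $m$. Let $A\sim N(M,2M)$ and $A'\sim N(M',2M')$ be independent sums of channel values. Take an independent message $W_k$ as in (9), and set
$$X=A'+(A\boxtimes W_k).$$
As $k\to\infty$, the law of $A\boxtimes W_k$ tends in total variation to $\frac12N(M,2M)+\frac12N(-M,2M)$. So the Lebesgue density of $X$ tends uniformly to a positive multiple of
$$e^{-x^2/(4V)}\Big(e^{-MM'/V}e^{x/2}+e^{-x(M-M')/(2V)}\Big),\qquad V=M+M'.$$
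Now let $M'\to\infty$ and $M/M'\to\infty$. The bracket tends to $e^{-x/2}$ locally uniformly, and the factor in front of it is even. A diagonal sequence proves the claim. ∎

A standard ensemble averages over all trees. To obtain a violation there, we need a value $x>0$ which the ensemble produces much less often than $-x$.

**Theorem 3.** Consider the biAWGN channel with $m=2/\sigma^2$ an integer, and let $p$ be its hard-decision error probability. Put
$$k=\lceil m/p\rceil,\qquad r=\lceil e^{m/25}\rceil,\qquad j=m^6,\qquad\eta=m^{-7},$$
$$\lambda(x)=\Big(1-\frac1r\Big)x^2+\frac1r\,x^{j},\qquad\rho(x)=(1-\eta)x^k+\eta x^r .$$
Let $I=[0.15m,\,0.25m]$. As $m\to\infty$, the design rate tends to one and $\mathsf a_2(I)/\mathsf a_2(-I)\to0$. In particular, the right inequality in (1) fails for all large $m$.

*Proof.* The claim about the rate holds because $\int_0^1\rho\to0$ and $\int_0^1\lambda\to1/3$.

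Call a check *long* or *short* according as it has $k$ or $r$ inputs. Call a variable node *light* or *heavy* according as it has $2$ or $j$ check inputs. An event is *negligible* if its probability is at most $\exp(-e^{cm})$ for some $c>0$ and all large $m$.

Let $A\sim N(m,2m)$. Then $p\sim e^{-m/4}/\sqrt{\pi m}$. For fixed $0<u<1$,
$$P(A\le um)\ \text{ and }\ P(|A|\le um)\ \text{ are both }\ e^{-(1-u)^2m/4+o(m)}. \tag{6}$$
Note that $(1-u)^2/4=1/25$ at $u=0.6$.

*First iteration, light nodes.* Fix a small $\epsilon>0$. By (6), the output of a long check has magnitude at most $\epsilon m$ outside a negligible event. The output of a short check is negative with probability at most $rp=o(1/r)$. So the output $Y$ of a light node satisfies
$$
\begin{aligned}
P(Y\le um)&\le P\big(A\le(u+2\epsilon)m\big)+o(1/r),\\
P(|Y|\le um)&\ge\tfrac12P\big(|A|\le(u-2\epsilon)m\big).
\end{aligned}
$$
Taking $\epsilon$ small in terms of $u$ gives, for some $c=c(u)>0$,
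$$
\begin{aligned}
P(Y\le um)&=o(1/r)&&\text{if }u<0.6,\\
P(|Y|\le um)&\ge e^{cm}/r&&\text{if }u>0.6,\\
P(|Y|\le um)&\ge e^{cm}/k&&\text{if }u>0.
\end{aligned}\tag{7}
$$

*First iteration, heavy nodes.* Since $j\eta\to0$, all check inputs of a heavy node come from long checks with probability tending to one. Apply Lemma 4 with $\delta=1/(4m)$ and $T=3m$. The Lebesgue density of $A$ at zero is asymptotic to $p/2$, so $kP(|A|<\delta)\to1/4$. Also
$$j(1-2p)^k\le m^6e^{-2m},\qquad \frac{T}{\delta\sqrt j}=\frac{12}m.$$
The node's channel value lies in $[-2m,2m]$ with probability tending to one. Hence its output exceeds $m$ with probability $\frac12+o(1)$, and is below $-m$ with probability $\frac12+o(1)$.

*Second iteration, checks.* By (7), outside a negligible event, a long check outputs a magnitude at most $0.01m$. Likewise, for any fixed $u>0.6$, a short check outputs a magnitude at most $um$.

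For any fixed $u<0.6$, all light inputs of a short check exceed $um$ with probability tending to one. Its number of heavy inputs is asymptotically Poisson with mean one, and their signs are asymptotically fair. So the output of a short check, divided by $m$, converges in law to a variable with values $\pm0.6$. The negative value has probability $\kappa=(1-e^{-1})/2$.

*Second iteration, variable nodes.* Let $X\sim\mathsf a_2$. There are three cases.

1. The node is heavy. This has probability $1/r=o(\eta^2)$.
2. The node is light and at most one of its two checks is short. Outside a negligible event, $X\ge A-0.62m$, where $A$ is its channel value. Then $X\in I$ forces $A\le0.87m$, which has probability $o(\eta^2)$ by (6).
3. The node is light and both checks are short. This has probability $(1+o(1))\eta^2$. Conditionally, $X/m$ converges in law to a variable with values $-0.2$, $1$ and $2.2$. The first value has probability $\kappa^2$.

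Therefore $\mathsf a_2(I)=o(\eta^2)$, while $\mathsf a_2(-I)\ge(\kappa^2+o(1))\eta^2$. ∎

## V. Codes with Cycles

Let $\mathcal C$ be a binary linear code with coordinates $0,1,\dots,n$, where coordinate $0$ is not identically zero. Let $\mathcal C_b$ be the set of words $(c_1,\dots,c_n)$ which extend to a codeword with $c_0=b$. The exact extrinsic max-log output for the input vector $y\in\mathbb R^n$ is
$$H_{\mathcal C}(y)=\min_{c\in\mathcal C_1}c\cdot y-\min_{c\in\mathcal C_0}c\cdot y .$$
On a tree this is what MS computes [2]. If $y$ consists of independent channel LLRs, we call $H_{\mathcal C}(y)$ a *code message*.

Substituting independent code messages into $H_{\mathcal C}$ gives another code message. To see this, identify coordinate $0$ of the $i$th inner code with coordinate $i$ of $\mathcal C$, and puncture it. In particular, tree messages are code messages.

### A. The Gaussian Channel

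**Theorem 4.** Fix a biAWGN channel and $K>0$. For every sufficiently large $R$ there is a code message $X$ with
$$P(R/2\le X\le2R)\ge\tfrac12,\qquad P(X\le0)\le e^{-KR}.$$
Consequently, there is no constant $K'$ such that $\Lambda(x)\le K'x$, $x>0$, holds for all linear codes.

*Proof.* *A code of length eight.* Take the bits $c_0;\,s_1,t_1,s_2,t_2,s_3,t_3,w$ with the constraints
$$s_i+t_i=c_0\quad(i=1,2,3),\qquad w=s_1+s_2+s_3 .$$
Let $H$ be its max-log function, and let $y^\pm=(1,1,1,1,1,1,\pm2)$.

Every $c\in\mathcal C_1$ has exactly three ones among its first six entries. So $c\cdot y^+\ge3$, and $c\cdot y^-$ equals $1$ if $w=1$ and $3$ if $w=0$. A word of $\mathcal C_0$ with $i$ nonzero pairs has $c\cdot y^-=2i-2(i\bmod 2)\ge0$. Hence $H(y^-)=1$.

We claim that, for either sign and with $D=\|y-Ry^\pm\|_1$,
$$H(y)\ge\min\{R-\tfrac23D,\ 3R-D\}. \tag{8}$$
For $y^+$ this follows from $H(y)\ge\min_{c\in\mathcal C_1}c\cdot y\ge3R-D$.

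For $y^-$, let $\bar c=(\frac13,\dots,\frac13,1)$ be the average of the three words of $\mathcal C_0$ with one nonzero pair. Then $\bar c\cdot y^-=0$ and
$$H(y)\ge\min_{c\in\mathcal C_1}(c-\bar c)\cdot y.$$
If $c$ has $w=1$, then $\|c-\bar c\|_\infty=\frac23$, and its term is at least $R-\frac23D$. If $w=0$, its term is at least $3R-D$. This proves (8).

*Sharp families.* Call a family $(X_R)$ of code messages *$\theta$-sharp* if, as $R\to\infty$,

- (a) $R^{-1}\ln P(|X_R|>(1+\epsilon)R)\to-\infty$ for every $\epsilon>0$;
- (b) $P(X_R\le(1-z)R)\le e^{-\theta zR+o(R)}$ for every $z>0$.

Given (a), it suffices to check (b) for $z\le2$.

A $\frac14$-sharp family exists. Let $A\sim N(M,2M)$ be a sum of channel values with $M=2R+O(1)$. Let $X_R$ be the $\boxtimes$-product of $\lceil e^{R/8}\rceil$ independent copies of $A$. For $0<\epsilon<1$,
$$P(|A|\le(1+\epsilon)R)=e^{-(1-\epsilon)^2R/8+o(R)},$$
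which gives (a). Since $X_R$ is at least the smallest copy, the union bound gives (b):
$$P(X_R\le(1-z)R)\le e^{R/8-(1+z)^2R/8+o(R)}\le e^{-zR/4+o(R)}.$$

*Amplification.* Given a $\theta$-sharp family, we construct a $\frac32\theta$-sharp family. By (9), there is a tree message $W$ with $P(|W|\le3R)\le e^{-R^2}$ and $P(W<0)\ge\frac13$. With all messages independent, let $y_1,\dots,y_6$ be copies of $X_R$, let $y_7=X_{2R}\boxtimes W$, and put $Y=H(y)$.

If $|W|>3R$, then $y$ is within $\ell_1$-distance
$$D'=\sum_{i=1}^6|y_i-R|+|X_{2R}-2R|$$
of $Ry^+$ or of $Ry^-$. Each of these seven independent terms is at least $zR$ with probability at most $e^{-\theta zR+o(R)}$. The same bound holds for $D'$: round the terms down to multiples of $\epsilon R$, take a finite union bound, and let $\epsilon\to0$.

By (8), for $z\le2$ the event $\{Y\le(1-z)R,\ |W|>3R\}$ forces $D'\ge\frac32zR$. So $Y$ satisfies (b) for $z\le2$, with $\frac32\theta$ in place of $\theta$. Moreover, $H$ is continuous and positively homogeneous with $H(y^-)=1$. Thus $P(|Y|\le(1+\epsilon)R)\ge\frac14$ for every $\epsilon>0$ and all large $R$.

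Let $X'_R$ be the $\boxtimes$-product of $\lceil R^2\rceil$ independent copies of $Y$. It satisfies (a), because the probability there is at most $(3/4)^{R^2}$. It inherits the bound (b) from $Y$ by the union bound. So $(X'_R)$ is $\frac32\theta$-sharp.

After finitely many steps we have $\theta>K$, and both displayed claims follow from (a) and (b). A bound $\Lambda(x)\le K'x$ would imply $\frac12\le e^{(2K'-K)R}$, which is false for $K>2K'$ and large $R$. ∎

### B. The Binary Symmetric Channel

On the BSC we can identify the codes which preserve overconfidence. The matroid of $\mathcal C$ has as its circuits the minimal supports of nonzero codewords. Deletion corresponds to shortening, and contraction to puncturing. We call $\mathcal C$ *connected* if its matroid is connected.

We use two standard facts about a connected binary matroid with at least two elements and a chosen element $0$ (see also [16]).

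- If it has no $M(K_4)$ minor, then it is the cycle matroid of a graph formed by an edge $0=st$ and a two-terminal series-parallel network between $s$ and $t$ [13], [14].
- If it has an $M(K_4)$ minor, then it has one which contains $0$ [15].

**Theorem 5.** Consider the BSC($p$) with $0<p\le1/5$, and let $\mathcal C$ be connected with $n\ge1$. Then $H_{\mathcal C}(X_1,\dots,X_n)$ is overconfident for all independent tree messages $X_1,\dots,X_n$ if and only if the matroid of $\mathcal C$ has no $M(K_4)$ minor.

*Proof.* In the cycle code of a graph with $0=st$, the set $\mathcal C_0$ consists of the edge sets with all degrees even. The set $\mathcal C_1$ consists of those with odd degree exactly at $s$ and $t$. So series composition adds max-log outputs, and parallel composition combines them by $\boxtimes$. If there is no $M(K_4)$ minor, the output is therefore a tree message, and Theorem 1 applies.

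Otherwise, shortening and puncturing reduce $\mathcal C$ to the cycle code of the complete graph on $\{s,t,v,w\}$, with $0=st$. Let $\ell=\ln\frac{1-p}p$. Assign the input densities

- $\mathsf a_{ch}^{\circledast k}$ to the shortened coordinates,
- $(\mathsf a_{ch}\circledast\mathsf a_{ch})^{\boxtimes k}$ to the punctured coordinates,
- $\mathsf a_{ch}^{\boxtimes k}$ to the edge $vw$,
- $\mathsf a_{ch}$ to the other four edges.

Let $k\to\infty$. With probability tending to one, the inputs of the first kind exceed $10\ell$ and those of the second kind vanish. The output $X$ then equals that of the $K_4$ code. The input on $vw$ is $\pm\ell$, with an asymptotically fair sign.

Let $T$ be the set of vertices which meet an odd number of negative edges. Let $d(T)$ be the least size of an edge set in $K_4-st$ whose odd-degree vertices form $T$. Then
$$X=\ell\,\big(d(T\triangle\{s,t\})-d(T)\big).$$
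Among the eight possible sets $T$, only $\{v,w\}$ gives $X=\ell$, and only $\{s,t,v,w\}$ gives $X=-\ell$. Hence
$$\frac{P(X=\ell)}{P(X=-\ell)}\to\frac{\frac12\big(p^2+(1-p)^2\big)^2}{\frac12\big(2p(1-p)\big)^2}=\cosh^2\ell>\frac{e^{2\ell}}4\ge e^\ell .$$
So (2) fails for large $k$. ∎

## VI. Conclusion

We showed that MS is overconfident on all trees exactly when the channel is tilt-unimodal. On these channels the bound $|\Lambda(x)|\le|x|$ takes the place of the BP symmetry condition, and on the Gaussian channel both of its sides are sharp over trees. Of the two inequalities observed in [1], the first therefore holds for all ensembles on the Gaussian channel, while the second fails for some. For general linear codes on this channel, no linear upper bound on $\Lambda$ exists.

Three questions remain open. The ensembles in Theorem 3 are highly irregular, and we do not claim that they operate below threshold. We do not know whether sign reversal can occur for regular ensembles on the Gaussian channel. Next, our converse for standard ensembles assumes that the LLR values accumulate at zero, whereas the converse for trees needs no assumption. It is not clear whether the assumption can be dropped. Finally, we do not know the Gaussian analogue of Theorem 5, and in particular whether cycle codes of graphs are always overconfident on that channel.

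## Appendix

The first lemma uses check nodes of large degree to probe the channel density.

**Lemma 3.** Let $\mathsf b$ be a symmetric density with positive mass on $(0,\infty)$, and let $u_0=\inf(\operatorname{supp}\mathsf b\cap(0,\infty))$. Fix $d\ge1$, with $d=1$ if $u_0>0$. Suppose that $\mathsf a_{ch}\circledast(\mathsf b^{\boxtimes k})^{\circledast d}$ is overconfident for infinitely many $k$. Then every $\psi$ of the form (4) satisfies $\psi(u_0)\ge0$ if $u_0>0$, and $\psi'(0)\ge0$ if $u_0=0$.

*Proof.* Let $Z=C_1+\dots+C_d$, with independent $C_i\sim\mathsf b^{\boxtimes k}$. Put $F(u)=e^{-u/2}\psi(u)$ and $F(\infty)=0$. The integral of $\varphi$ against the tilt of an overconfident density is nonpositive. Here this reads $\mathbb E F(Z)\le0$.

Suppose the conclusion fails. Then there are $\gamma,\epsilon>0$ such that
$$u\psi(u)\le-\gamma u^2\qquad\text{for }u_0\le|u|\le d(u_0+\epsilon).$$
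We show that $\mathbb EF(Z)>0$ for all large $k$, which is a contradiction.

Condition on which of the $C_i$ vanish. If all do, then $F(Z)=0$. A nonvanishing $C_i$ has independent inputs with law $\mathsf b$ conditioned to be nonzero, and this law is again symmetric. So, after possibly decreasing $d$, we may assume that $B\sim\mathsf b$ is never zero. Put
$$s=P(|B|>u_0+\epsilon)<1,\qquad\tau=\mathbb E\tanh(|B|/2)<1.$$
Choose $\delta>0$ such that $q=P(|B|\ge\delta)>\max(s,\tau)$. Let $\Omega$ be the event that $|C_i|\le u_0+\epsilon$ for all $i$. Then $P(\Omega^c)\le ds^k$.

A check output is at least its smallest input, and $\mathbb Ee^{-B/2}\le1$. Therefore
$$\mathbb Ee^{-C_i/2}\le k,\qquad \mathbb E\big[e^{-C_i/2};\,|C_i|>u_0+\epsilon\big]\le ks^{k-1}.$$
It follows that $|\mathbb E[F(Z);\Omega^c]|\le\|\psi\|_\infty\,d\,k^ds^{k-1}$.

Given the magnitudes of its inputs $B_1,\dots,B_k$, the sign of $C_i$ has mean $\prod_l\tanh(|B_l|/2)$. So we can replace the signs of the $C_i$ by independent fair signs, in a coupling which fails with probability at most $d\tau^k$. Call the new sum $Z'$. On $\Omega$, both $F(Z)$ and $F(Z')$ are bounded uniformly in $k$. The even part of $F$ is $-\sinh(u/2)\psi(u)$, so
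$$\mathbb E[F(Z');\Omega]\ge\frac\gamma2\,\mathbb E[Z'^2;\Omega]\ge\frac\gamma2\,\mathbb E[C_1^2;\Omega]\ge\frac{\gamma\delta^2}2\,(q^k-ds^k).$$
Altogether,
$$\mathbb EF(Z)\ge\frac{\gamma\delta^2}2\,q^k-O\big(\tau^k+k^ds^{k-1}\big),$$
which is positive for large $k$. ∎

The second lemma produces large messages with almost uniform signs.

**Lemma 4.** Let $A\sim\mathsf a_{ch}=N(m,2m)$ and $p=P(A<0)$. Suppose that $\delta>0$ satisfies $kP(|A|<\delta)\le\frac12$, and let $W\sim(\mathsf a_{ch}^{\boxtimes k})^{\circledast j}$. Then for $T\ge\delta$, each of $P(W>T)$ and $P(W<-T)$ equals
$$\frac12+O\Big(j(1-2p)^k+\frac{T}{\delta\sqrt j}\Big),$$
with an absolute implied constant.

*Proof.* We have $\mathbb E\tanh(|A|/2)=1-2p$. As in Lemma 3, the signs of the $j$ summands can be replaced by independent fair signs, except with probability $j(1-2p)^k$.

Each summand has magnitude at least $\delta$ with probability at least $\frac12$. By Chebyshev's inequality, at least $j/4$ of them do, except with probability $O(1/j)$.

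The Erdős–Littlewood–Offord inequality [17] states that a sum of $n$ terms with magnitudes at least $\delta$ and independent fair signs lies in a given open interval of length $2\delta$ with probability $O(n^{-1/2})$. Conditioning on the magnitudes and on the remaining summands, we see that the modified sum lies in $[-T,T]$ with probability $O(T/(\delta\sqrt j))$. Its law is even, which completes the proof. ∎

For fixed $m$, take $j=k^3$ and $\delta=c/k$ with a small constant $c=c(m)>0$. This gives tree messages $W_k$ such that, for every $T>0$,
$$P(W_k>T)\to\tfrac12,\qquad P(W_k<-T)\to\tfrac12\qquad(k\to\infty). \tag{9}$$
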